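# Receding Horizon Consensus of Semi-stable Multi-agent Systems without Terminal Constraints: Tight Limits on the Coupling Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse optimal receding horizon control (RHC) strategy of Li, Yan, Shi and Liu brings input-constrained semi-stable agents to consensus, but its terminal constraint excludes large initial disagreements. This paper determines how far that result can be made global by deleting the terminal constraint and keeping the cost. The graph is undirected and connected, the input sets are convex, and the optimization is solved exactly. Let $\sigma$ be the largest Laplacian eigenvalue, $N$ the horizon and $\kappa$ the aspect ratio of the input sets. The original design admits every coupling gain $c\le 1/\sigma$. Let $c^*$ be the gain up to which consensus is global for all agent models. It is shown that 1) $c^*=1/\sigma$ for $N=1$, while $1/10\le \kappa(N-1)\sigma c^*\le 7$ for every $N\ge2$; 2) for each graph and $N\ge2$, $\kappa(N-1)c^*\to1/\tau$ as $\kappa\to\infty$, where $\tau$ is an $\ell_1$-type norm of the Laplacian; 3) $c^*=1/((\kappa+1)\sigma)$ on regular bipartite graphs when $N=2$ and $\kappa>1$. In particular, on every such network there are third-order single-input agents and a cost for which horizon one gives global consensus, whereas horizon three can drive the disagreement to infinity.

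## I. INTRODUCTION

A consensus protocol for a multi-agent system (MAS) should respect actuator limits, perform well near agreement, and work from every initial state. For semi-stable agents, Li, Yan, Shi and Liu [1] meet the first two requirements. They construct a quadratic cost for which a Laplacian protocol with coupling gain $c$ is optimal, and use it in an RHC strategy. Their condition on the gain is $c\le1/\sigma$. It involves neither the agent model, nor the horizon, nor the input sets.

The third requirement is not met, because the predicted state must reach a terminal set within $N$ steps. One may suspect that this constraint is superfluous. The terminal cost of [1] solves the Riccati equation, and it also never increases under zero input. We show that the suspicion is correct for $N=1$. For longer horizons we determine how much the gain must be reduced.

Three lines of earlier work bear on this question: 1) constrained consensus, 2) RHC without terminal constraints, and 3) absolute stability of optimizing controllers.

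RHC consensus of constrained single and double integrators is treated in [2], and recent constrained schemes include [3], [4]. Yang et al. [5] prove global consensus of neutrally stable agents under saturated linear protocols. Our case $N=1$ is essentially their result, and it is included for comparison.

For a stable plant, a Lyapunov terminal weight makes RHC globally stabilizing [6]. For a neutrally stable plant, Kim et al. [7] achieve this with a terminal cost that contains a cubic term. Regions of attraction without terminal constraints are estimated in [8]–[10]. These are sufficient conditions, and global stability of general constrained linear RHC is undecidable [11]. Stability is known to be non-monotone in the horizon for unconstrained problems with general terminal weights [12]. That effect is absent here, since the unconstrained law is the same for every $N$.

Primbs [13] and Heath and Wills [14] use the optimality conditions of a quadratic program as sector conditions, which yields stability tests for a given plant. Our positive results start from the same idea. Periodic counterexamples to absolute stability are constructed in [15] by fitting a nonlinearity to a given plant. In our setting the nonlinearity is dictated by the optimizer, and the plant and input sets are fitted. We know of no earlier necessary condition on the gain for the problem studied here.

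This paper makes three contributions, all for undirected connected graphs and convex input sets:

- The terminal constraint can be deleted for all semi-stable agents if $c\le1/(10\kappa(N-1)\sigma)$. The bound involves neither the number of agents nor their dimension.
- On every such graph, every admissible gain above $7/(\kappa(N-1)\sigma)$ makes some third-order agents with interval or box constraints diverge. Thus no fixed positive gain works for all agents and all horizons.
- The exact constant is found for every such graph as $\kappa\to\infty$. The exact threshold is found for regular bipartite graphs when $N=2$ and $\kappa>1$.

Section II introduces the graph constant $\tau$, and Section III formulates the problem. Section IV proves the positive results, and Section V constructs the counterexamples. Section VI discusses the resulting design conditions. Section VII gives examples, and Section VIII concludes.

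*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_P^2=x^{\rm T}Px$. For $Z={\rm col}(z^1,\dots,z^M)$, or for a matrix $Z$ with columns $z^i$, we write $\|Z\|_1=\sum_i\|z^i\|$. The standard basis vectors are $\delta_i$, and $\mathbf 1$ is the vector of ones. The matrix $Z^\circ$ is obtained from $Z$ by scaling each nonzero column to unit length.

## II. Graph Notions and Preliminary Results

Throughout, $\mathcal G$ is an undirected connected graph on $M\ge2$ nodes with unit weights. It has neighbor sets $\mathcal N_i$, maximum degree $d$ and Laplacian $\mathcal L$. The largest eigenvalue of $\mathcal L$ is $\sigma$. Define

$$\tau=\sup\{\|Z\mathcal L\|_1:\ q\ge1,\ Z\in\mathbb R^{q\times M},\ Z\mathbf 1=0,\ \|Z\|_1=1\}.$$

This is a vector-valued analogue of Dobrushin's ergodicity coefficient.

**Lemma 1.** If $\|h\|\le1$, then $\|(\mathcal L\otimes h)Z\|_1\le2d\|Z\|_1$. Moreover, $d\le\sigma\le\tau\le2d$, and $\tau\ge|\mathcal N_i\cup\mathcal N_j|$ for all $i\ne j$.

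*Proof.* The absolute column sums of $\mathcal L$ are at most $2d$, which gives the first claim and $\tau\le2d$. Since $d$ is a diagonal entry of $\mathcal L$, we have $d\le\sigma$. An eigenvector for $\sigma$ shows $\sigma\le\tau$. Finally, $\|\mathcal L(\delta_i-\delta_j)\|_1=2|\mathcal N_i\cup\mathcal N_j|$, whether or not $i$ and $j$ are adjacent. ∎

Thus $\tau=2d$ on triangle-free regular graphs. On the complete graph, $\tau=M$.

## III. Problem Formulation

The agents are

$$x^i_{k+1}=Ax^i_k+Bu^i_k,\qquad u^i_k\in\mathcal U_i,\qquad i=1,\dots,M.$$

Their stacked state and input are $X_k$ and $U_k$, and $\mathcal U=\prod_i\mathcal U_i$.

**Assumption 1.** The matrix $A$ has the simple eigenvalue $1$, and its other eigenvalues lie in the open unit disc. The pair $(A,B)$ is controllable, and $B$ has full column rank. The matrix $S_2>0$ is such that $Q_2=S_2-A^{\rm T}S_2A\ge0$ and ${\rm Ker}\,Q_2={\rm Ker}(A-I)$.

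This is the setting of [1, Theorem 3]. The next assumption defines the aspect ratio $\kappa\ge1$.

**Assumption 2.** Each $\mathcal U_i$ is compact and convex, and for some common $r>0$,

$$\{u:\|Bu\|_{S_2}\le r\}\subseteq\mathcal U_i\subseteq\{u:\|Bu\|_{S_2}\le\kappa r\}.$$

A gain $c$ is *admissible* if $0<c\le1/\sigma$, and only such gains are considered. With $H=A^{\rm T}S_2B(B^{\rm T}S_2B)^{-1}B^{\rm T}S_2A$, the inverse optimal weights are

$$Q_s=\mathcal L\otimes Q_2+c\mathcal L^2\otimes H,\quad R_s=(c^{-1}I-\mathcal L)\otimes B^{\rm T}S_2B,\quad S_s=\mathcal L\otimes S_2 .$$

**Remark 1.** These are the weights of [1] with $W=I$, which up to scale is the case that [1] distributes among the agents. An extra factor $1/(1+\alpha)$ is printed there in the second term of $Q_s$ and in the feedback gain. With this $R_s$, the Riccati equation holds without that factor, as Lemma 2 verifies.

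**Problem 1.** Given $X_{0|k}=X_k$, minimize

$$J=\sum_{l=0}^{N-1}\left(\|X_{l|k}\|^2_{Q_s}+\|U_{l|k}\|^2_{R_s}\right)+\|X_{N|k}\|^2_{S_s}$$

subject to $X_{l+1|k}=(I\otimes A)X_{l|k}+(I\otimes B)U_{l|k}$ and $U_{l|k}\in\mathcal U$.

The applied input is the optimal $U_k=U_{0|k}$.

In [1] the problem has the further constraint $\|X_{N|k}\|_{S_s}\le\beta_s$, and convergent consensus is proved on its feasible set [1, Theorem 5]. That set is never the whole space. Indeed, let $z\ne0$ satisfy $z^{\rm T}A=z^{\rm T}$. Then $z^{\rm T}(x^i-x^j)$ is bounded on the terminal set and changes by a bounded amount in each step.

**Definition 1.** An admissible gain is *safe* for $(\mathcal G,N,\kappa)$ if, for all data of any dimension satisfying Assumptions 1 and 2 and every $X_0$, the states $x_k^i$ converge to a common limit. The *critical gain* $c^*$ is the supremum of the $\bar c\le1/\sigma$ such that every $c\in(0,\bar c]$ is safe.

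The substitutions $x\mapsto S_2^{1/2}x/r$ and $u\mapsto(B^{\rm T}S_2B)^{1/2}u/r$ allow us to assume

$$S_2=I,\qquad B^{\rm T}B=I,\qquad \|A\|\le1,\qquad r=1 .$$

Put $V(X)=\|X\|_{S_s}^2$, $K=-c\mathcal L\otimes B^{\rm T}A$, $h_l=B^{\rm T}A^lB$ and $G_l=c\mathcal L\otimes h_l$. Along a plan, define

$$w_{l|k}=KX_{l|k},\quad e_{l|k}=U_{l|k}-w_{l|k},\quad f_{l|k}=\sum_{j=l+1}^{N-1}G_{j-l}^{\rm T}e_{j|k},\quad \nu_{l|k}=-e_{l|k}-f_{l|k}.$$

Thus $e$ is the deviation from the unconstrained protocol. We abbreviate $w_{0|k},e_{0|k},f_{0|k},\nu_{0|k}$ to $w_k,e_k,f_k,\nu_k$.

**Lemma 2.** Problem 1 has a unique solution, which has the following properties.

1) Each $u^i_{l|k}$ maximizes $\langle\nu^i_{l|k},\cdot\rangle$ over $\mathcal U_i$. Equivalently, with $\Pi_i$ the projection onto $\mathcal U_i$,

$$e^i_{l|k}=\Pi_i(w^i_{l|k}-f^i_{l|k})-w^i_{l|k}.\tag{1}$$

2) With $y_l=c(\mathcal L\otimes B^{\rm T}A^{l+1})X_k$,

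$$\Big\|\nu_k+y_0+\sum_{l=1}^{N-1}G_l^{\rm T}y_l\Big\|\le N^2\kappa\sqrt M.\tag{2}$$

*Proof.* If $X^+$ is the successor of $X$ under $U$, expansion gives

$$\|X\|^2_{Q_s}+\|U\|^2_{R_s}+V(X^+)-V(X)=c^{-1}\|U-KX\|^2 .$$

Hence $J=V(X_k)+c^{-1}\sum_l\|e_{l|k}\|^2$, where

$$e_{l|k}=y_l+U_{l|k}+\sum_{j<l}G_{l-j}U_{j|k}.\tag{3}$$

The dependence on the inputs in (3) is unit lower triangular, so $J$ is strictly convex. Its gradient in $U_{l|k}$ is $-2\nu_{l|k}/c$. The constraint set is a product, and 1) follows.

Since $\|G_l\|\le1$ and $\|U_{j|k}\|\le\kappa\sqrt M$, (3) gives $\|e_{l|k}-y_l\|\le N\kappa\sqrt M$. This proves 2). ∎

## IV. Global Consensus for Small Coupling Gains

The standard argument extends the previous plan by the unconstrained protocol, which is infeasible at large disagreements. We instead compare each optimal plan with what the closed loop later does. The comparison is then combined with a passivity inequality.

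### A. Planned and Applied Deviations

Let $g=2cd$ and $\eta=g\max\{N-2,0\}$. By Lemma 1, $G_l$ and $G_l^{\rm T}$ have gain at most $g$ in $\|\cdot\|_1$. With all sums over $l=1,\dots,N-1$, set

$$P_k=\sum_l\|e_{l|k}\|_1,\qquad F_k=\sum_l\|e_{k+l}\|_1,\qquad \Delta_k=\sum_l\|e_{l|k}-e_{k+l}\|_1 .$$

**Lemma 3.** If $\eta<1/3$, then

$$\|f_k\|_1\le gP_k\le\frac{gF_k}{1-3\eta}.\tag{4}$$

If $\eta\le1/6$, then also $\Delta_k\le8Ng\sum_{j=1}^{2N}\|e_{k+j}\|_1$.

*Proof.* Let $D_k=\sum_l\|w_{l|k}-w_{k+l}\|_1$. The definition of $f$ gives $\|f_k\|_1\le gP_k$ and $\sum_{l\ge1}\|f_{l|k}\|_1\le\eta P_k$.

The projection is nonexpansive and $u^i_{k+l}\in\mathcal U_i$. Therefore (1) yields

$$\|e^i_{l|k}\|\le{\rm dist}(w^i_{l|k},\mathcal U_i)+\|f^i_{l|k}\|\le\|e^i_{k+l}\|+\|w^i_{l|k}-w^i_{k+l}\|+\|f^i_{l|k}\|.$$

Summing gives $(1-\eta)P_k\le F_k+D_k$.

The plan and the closed loop share their first input, so

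$$w_{l|k}-w_{k+l}=-\sum_{j=1}^{l-1}G_{l-j}(U_{j|k}-U_{k+j}).$$

Since $U=w+e$, this gives $(1-\eta)D_k\le\eta(P_k+F_k)$. Eliminating $D_k$, we obtain $(1-3\eta+\eta^2)P_k\le F_k$, which proves (4).

If $\eta\le1/6$, then $P_k\le2F_k$ and $D_k\le4\eta F_k$. Both $\Pi_i$ and $I-\Pi_i$ are nonexpansive, so the right side of (1) is 1-Lipschitz in each of $w$ and $f$. Hence

$$\Delta_k\le D_k+\eta P_k+\sum_l\|f_{k+l}\|_1\le6\eta F_k+2g\sum_lF_{k+l},$$

and the second claim follows. ∎

### B. A Convergence Criterion

**Lemma 4.** Let $(N-1)g<1-3\eta$. Suppose that a closed-loop trajectory satisfies, for all $k$,

$$\langle U_k,e_k\rangle\le-\|e_k\|_1+\sum_{j=1}^{2N}\big(\alpha_j\|e_{k+j}\|_1+\beta_j\|U_k\|\|U_{k+j}\|\big),\tag{5}$$

where $\alpha_j,\beta_j\ge0$, $\sum\alpha_j\le1$ and $\sum\beta_j<1/2$. Then $U_k=KX_k$ for all large $k$, and the agents converge to a common limit.

*Proof.* Write $V_k=V(X_k)$. From $\|A\|\le1$ and $c\mathcal L\le I$ we get

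$$c(V_{k+1}-V_k)\le-2\langle U_k,w_k\rangle+\|U_k\|^2=2\langle U_k,e_k\rangle-\|U_k\|^2 .$$

Sum over $k<t$ and use (5) and the boundedness of the inputs. With $C$ independent of $t$,

$$cV_t+\Big(1-2\sum_j\beta_j\Big)\sum_{k<t}\|U_k\|^2\le C+2\sum_{j=0}^{2N-1}\|e_{t+j}\|_1 .$$

The seminorm $\sqrt V$ grows by at most $\kappa\sqrt{\sigma M}$ per step, and $\|KX\|\le c\sqrt{\sigma V(X)}$. The right side is therefore at most $C'(1+\sqrt{V_t})$. It follows that $V_t$ and $e_t$ are bounded and that $U_k\to0$.

For all $k$ beyond some $k_0$, every $u_k^i$ is then interior to $\mathcal U_i$, so $\nu_k=0$. By (4),

$$\sup_{k\ge k_0}\|e_k\|_1=\sup_{k\ge k_0}\|f_k\|_1\le\frac{(N-1)g}{1-3\eta}\sup_{k\ge k_0}\|e_k\|_1 .$$

The supremum is finite and the factor is below one. Thus $e_k=0$ for $k\ge k_0$.

From then on the average state evolves under $A$ and converges. Each disagreement mode evolves under $(I-c\lambda BB^{\rm T})A$, where $\lambda$ is an eigenvalue of $\mathcal L$ with $0<c\lambda\le1$. Both factors are contractions, and the first strictly shortens every vector outside ${\rm Ker}\,B^{\rm T}$.

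An eigenvector $v$ with eigenvalue $z$, $|z|\ge1$, would therefore satisfy $|z|=1$, $Av=zv$ and $B^{\rm T}v=0$. Since $A$ is a contraction, also $A^{\rm T}v=\bar zv$. This contradicts controllability, so all disagreement modes decay. ∎

### C. Safe Gains

**Theorem 1.**

1) If $N=1$, every admissible gain is safe.

2) If $N\ge2$, then $c$ is safe whenever

$$2cd\,[(\kappa+1)(N-1)+3(N-2)]\le1.\tag{6}$$

3) Fix $\mathcal G$, $N\ge2$ and $\theta\in(0,1)$. For all sufficiently large $\kappa$, every $c\le\theta/(\kappa(N-1)\tau)$ is safe.

*Proof.* Each $\mathcal U_i$ contains the unit ball, so Lemma 2 gives $\langle U_k,\nu_k\rangle\ge\|\nu_k\|_1\ge\|e_k\|_1-\|f_k\|_1$. Hence

$$\langle U_k,e_k\rangle\le-\|e_k\|_1+\|f_k\|_1-\langle U_k,f_k\rangle.\tag{7}$$

*Part 1):* Here $f_k=0$, and Lemma 4 applies.

*Part 2):* By (4), the last two terms of (7) total at most $(\kappa+1)gF_k/(1-3\eta)$. Condition (6) says that $(\kappa+1)(N-1)g\le1-3\eta$. So Lemma 4 applies with all $\beta_j=0$.

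*Part 3):* The blocks of $w_j$ sum to zero, so $e_j$ and $U_j$ have the same block average $\bar u_j$. Applying the definition of $\tau$ to $e_j-\mathbf 1\otimes\bar u_j$ gives

$$\|G_l^{\rm T}e_j\|_1\le c\tau(\|e_j\|_1+\sqrt M\|U_j\|).$$

Moreover, $\|f_k-\sum_lG_l^{\rm T}e_{k+l}\|_1\le g\Delta_k$ and $\max_i\|u_k^i\|\le\min\{\kappa,\|U_k\|\}$.

Since $g=O(1/\kappa)$, we have $\eta\le1/6$ for large $\kappa$. Then (7) yields

$$\langle U_k,e_k\rangle\le-\|e_k\|_1+(2g+\kappa c\tau)F_k+\kappa g\Delta_k+c\tau\sqrt M\sum_{l=1}^{N-1}\|U_k\|\|U_{k+l}\| .$$

By Lemma 3, (5) holds with

$$\sum\alpha_j\le\theta+2Ng+16N^2\kappa g^2=\theta+O(1/\kappa),\qquad\sum\beta_j\le\sqrt M/\kappa .$$

Lemma 4 applies for large $\kappa$. ∎

## V. Loss of Consensus for Larger Coupling Gains

We first give low-order examples that match Theorem 1 up to an absolute constant. A more flexible construction then matches the constants. All examples use $S_2=I$.

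### A. Divergence of Third-order Agents

Let $\mu_N=-\min_\psi\sum_{l=1}^{N-1}\cos l\psi$, which measures the negative lobe of the Dirichlet kernel. One has $\mu_3=9/8$. Evaluating at $\psi=3\pi/(2N-1)$ gives, for $N\ge2$,

$$\mu_N\ge\frac12+\frac{2N-1}{3\pi}\ge\frac{2N}{3\pi}.\tag{8}$$

**Theorem 2.** Let $N\ge2$ and let $c$ be admissible. Consider either of the following cases:

1) $\mathcal U_i=[-1,1]$ and $c\sigma\mu_N>1$;

2) $\mathcal U_i=[-a,a]\times[-1,1]$ with $a\ge1$, and $c\sigma a>\tan\frac{\pi}{2N}$.

Then there is a third-order agent satisfying Assumptions 1 and 2, with $\kappa=1$ and $\kappa=\sqrt{a^2+1}$ respectively, for which the following holds. On a nonempty open set of initial states, $\max_{i,j}\|x^i_k-x^j_k\|$ grows at least linearly in $k$.

*Proof.* Put $a=1$ in case 1). We first choose $\phi\in(0,\pi/2]$ and $\psi\in(0,\pi)$ such that

$$a\sin\phi>\cos\phi,\qquad\sin\phi+c\sigma\sum_{l=1}^{N-1}\sin(\phi-l\psi)<0.\tag{9}$$

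In case 1), take $\phi=\pi/2$ and $\psi$ at or near a minimizer in the definition of $\mu_N$. In case 2), take $\psi=\pi/N$. The sum then equals $-\cos\phi\cot\frac\pi{2N}$, so any $\phi$ with $1/a<\tan\phi<c\sigma\cot\frac\pi{2N}$ works.

In case 2), let $b=(\sin\phi,\cos\phi)^{\rm T}$ and, for $0<\epsilon<1$,

$$O=\begin{bmatrix}\cos\psi&\sin\psi\\-\sin\psi&\cos\psi\end{bmatrix},\quad A=\begin{bmatrix}1&0\\0&(1-\epsilon)O\end{bmatrix},\quad B=\begin{bmatrix}\epsilon b^{\rm T}\\(I-\epsilon^2bb^{\rm T})^{1/2}\end{bmatrix}.$$

In case 1), keep this $A$, and take $b=1$ and $B={\rm col}(\epsilon,\sqrt{1-\epsilon^2},0)$. In both cases $B^{\rm T}B=I$, and the eigenvector test gives controllability. Thus both assumptions hold.

Let $s$ be the first entry of $\sum_{l=1}^{N-1}h_l^{\rm T}b$. As $\epsilon\to0$, it tends to the sum in (9). Fix $\epsilon$ so that $\sin\phi+c\sigma s<0$. Then the symmetric matrix

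$$\Theta=(\sin\phi)\mathcal L+cs\mathcal L^2$$

has a negative eigenvalue. We use it to form a Chetaev function.

Write $x^i={\rm col}(\xi^i,\zeta^i)$ with $\xi^i$ scalar, and let $\xi={\rm col}(\xi^1,\dots,\xi^M)$. The region where all $\|\zeta^i\|<\kappa/\epsilon$ is forward invariant. In it, $y_l=c\epsilon(\mathcal L\xi)\otimes b+O(1)$ uniformly in $\xi$. By (2), the first entry of $\nu^i_k$ is $-c\epsilon(\Theta\xi_k)_i+O(1)$.

Whenever $|(\Theta\xi_k)_i|$ exceeds a fixed constant, Lemma 2 therefore forces the first entry of $u^i_k$ to equal $-a\,{\rm sign}(\Theta\xi_k)_i$. Since $\xi^i_{k+1}-\xi^i_k=\epsilon b^{\rm T}u^i_k$, such an agent satisfies

$$(\Theta\xi_k)_i(\xi^i_{k+1}-\xi^i_k)\le-\epsilon(a\sin\phi-\cos\phi)|(\Theta\xi_k)_i| .$$

For all other agents both sides are bounded. Hence $\Psi_k=\xi_k^{\rm T}\Theta\xi_k$ obeys

$$\Psi_{k+1}-\Psi_k\le-2\epsilon(a\sin\phi-\cos\phi)\|\Theta\xi_k\|_1+C .$$

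As $\Theta$ is symmetric, $|\Psi_k|\le C'\|\Theta\xi_k\|_1^2$. So there are $\rho,C''>0$ such that

$$\Psi_k<-C''\ \Longrightarrow\ \Psi_{k+1}\le\Psi_k-\rho\sqrt{-\Psi_k}.$$

The initial states with $\Psi_0<-C''$ and all $\|\zeta^i_0\|<\kappa/\epsilon$ form a nonempty open set. From any of them, $\sqrt{-\Psi_k}$ grows at least linearly. Since $\Theta\mathbf 1=0$, so does $\max_{i,j}|\xi_k^i-\xi_k^j|$. ∎

**Remark 2.** The optimizer moves the integrator in the wrong direction because the same input excites the oscillator, which lowers the predicted cost later in the horizon. At the next instant it plans again and makes the same trade.

### B. Realizing Periodic Input Patterns

The next lemma turns a finite pattern of deviations and inputs into a counterexample. It uses the standard cyclic reformulation of a periodic system [16].

**Lemma 5.** Let $c$ be admissible. For $t\in\mathbb Z/p\mathbb Z$, let $\hat E_t,\hat U_t,\hat\Lambda_t\in\mathbb R^{q\times M}$ have columns $\hat e^i_t,\hat u^i_t,\hat\nu^i_t$, and let

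$$\hat\Lambda_t=-\hat E_t-c\sum_{l=1}^{N-1}\hat E_{t+l}\mathcal L.\tag{10}$$

Suppose that

1) $\|\hat u^i_t\|\le\kappa$ and $\langle\hat u^i_t,\hat\nu^i_t\rangle>\|\hat\nu^i_t\|$ for all $i,t$;

2) there are a matrix $\Omega$ with orthonormal columns and a square matrix $\Phi$ with $\Phi+\Phi^{\rm T}>0$ such that

$$\hat E_t\Omega\Omega^{\rm T}=\hat E_t\ \text{ for all }t,\qquad\Omega^{\rm T}\sum_t\hat E_t^{\rm T}\hat U_t\mathcal L=\Phi\Omega^{\rm T}.$$

Then some data satisfying Assumptions 1 and 2 give a periodic closed-loop trajectory that is not in consensus. In particular, $c$ is not safe.

*Proof.* Let $b_t=\Omega^{\rm T}\hat E_t^{\rm T}$ and $A_1=I-\epsilon^4\Phi$. For small $\epsilon>0$ we have $\|A_1\|<1$. Define

$$A=\sum_t\delta_{t+1}\delta_t^{\rm T}\otimes\begin{bmatrix}A_1&0\\0&(1-\epsilon)I_q\end{bmatrix},\qquad B=\sum_t\delta_{t+1}\delta_t^{\rm T}\otimes\begin{bmatrix}\epsilon b_t\\(I-\epsilon^2b_t^{\rm T}b_t)^{1/2}\end{bmatrix}.$$

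Then $\|A\|<1$ and $B^{\rm T}B=I$. Let $\mathcal U_i$ be the convex hull of the unit ball and the points $\pm\delta_t\otimes\hat u^i_t$. The proof of Lemma 2 applies to these data. Assumption 1 will be arranged at the end.

Drive agent $i$ with the input $u^i_k=\delta_k\otimes\hat u^i_k$. Its periodic response is

$$x^i_k=\sum_{j\ge1}A^{j-1}Bu^i_{k-j}=\delta_k\otimes{\rm col}(\xi^i_k,\zeta^i_k),\qquad\|\zeta^i_k\|\le\kappa/\epsilon.\tag{11}$$

The matrix with columns $\xi^i_k$ is

$$\Xi_k=\epsilon(I-A_1^p)^{-1}\sum_{j=1}^pA_1^{j-1}b_{k-j}\hat U_{k-j}.$$

As $\epsilon\to0$, we have $\epsilon^4(I-A_1^p)^{-1}\to(p\Phi)^{-1}$. Condition 2) then gives $p\epsilon^3\Xi_k\mathcal L\to\Omega^{\rm T}$. Hence, for small $\epsilon$, the response is not in consensus.

We now show that Problem 1 selects exactly these inputs at the states (11). There,

$$\frac{p\epsilon^2}{c}\,y_l^i\to\delta_{k+l}\otimes\hat e^i_{k+l},\qquad h_l\to\sum_t\delta_{t+l}\delta_t^{\rm T}\otimes I_q .$$

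By (2) and (10), it follows that $(p\epsilon^2/c)\,\nu^i_k\to\delta_k\otimes\hat\nu^i_k$.

Regard this limit as a linear functional. By condition 1), its value at $\delta_k\otimes\hat u^i_k$ strictly exceeds its maximum over the unit ball. Its values at the other generating points of $\mathcal U_i$ are nonpositive. So $\delta_k\otimes\hat u^i_k$ is the unique maximizer over $\mathcal U_i$ of every nearby functional. There are finitely many pairs $(i,k \bmod p)$, and Lemma 2 shows that (11) is a closed-loop trajectory for small $\epsilon$.

Finally, restrict $A$ to the reachable subspace, with the inherited inner product. This subspace contains (11), and $h_l$ and $y_l$ are unchanged. Then replace $(A,B)$ by $({\rm diag}(1,A),{\rm diag}(1,B))$, and form $\mathcal U_i$ with the unit ball of the enlarged input space. Both assumptions now hold. With the new state and input coordinates equal to zero along the trajectory, the preceding argument is unaffected. ∎

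### C. Examples with Sharp Constants

**Theorem 3.**

1) Let $\mathcal G$ be regular and bipartite, $N=2$ and $\kappa>1$. No admissible $c>1/((\kappa+1)\sigma)$ is safe.

2) Fix $\mathcal G$, $N\ge2$ and $\theta>1$. For all sufficiently large $\kappa$, the gain $c=\theta/(\kappa(N-1)\tau)$ is not safe.

*Proof. Part 1):* Here $\sigma=2d$, with an eigenvector $v\in\{\pm1\}^M$, and $g=c\sigma\le1$. Choose $\rho$ with $1/(\kappa+1)<\rho<g$. Since $\kappa\rho/(1-\rho)>1$, there are $p\ge2$ and $\beta\in(1,\kappa]$ with

$$\omega=\kappa\sum_{j=1}^{p-1}\rho^j-\beta>0 .$$

Take $q=1$ and

$$\hat E_{-j}=(-\rho)^jv^{\rm T}\quad(0\le j<p),\qquad\hat U_0=-\beta v^{\rm T},\qquad\hat U_{-j}=\kappa(-1)^jv^{\rm T}\quad(1\le j<p).$$

Then (10) gives $\hat\Lambda_0=-(1+g(-\rho)^{p-1})v^{\rm T}$ and $\hat\Lambda_{-j}=(g/\rho-1)(-\rho)^jv^{\rm T}$ for $1\le j<p$. Each $\hat\Lambda_t$ is a positive multiple of $\hat U_t$, whose entries have modulus in $(1,\kappa]$. So condition 1) of Lemma 5 holds. Condition 2) holds with $\Omega=v/\sqrt M$ and $\Phi=M\sigma\omega$.

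*Part 2):* Let the columns of $\Omega$ be an orthonormal basis of $\mathbf 1^\perp$. Fix $v\perp\mathbf 1$ with no zero entry. By the definition of $\tau$, there are $Z$ with $Z\mathbf 1=0$ and $\beta>1$ such that

$$\omega=(\theta/\tau)\|Z\mathcal L\|_1-\beta\|Z\|_1>0 .$$

After appending a small multiple of $v^{\rm T}$ as a row, we may assume that $Z$ has no zero column. Put

$$\Gamma=(\theta/\tau)(Z\mathcal L)^{\rm T}(Z\mathcal L)^\circ-\beta Z^{\rm T}Z^\circ .$$

Since $\mathbf 1^{\rm T}\Gamma=0$, we have ${\rm tr}(\Omega^{\rm T}\Gamma\Omega)={\rm tr}\,\Gamma=\omega$.

Lemma 5 requires definiteness, so we next cancel the traceless part. The matrices

$$\Omega^{\rm T}(\delta_i-\delta_j)\delta_m^{\rm T}\Omega,\qquad i,j,m\ \text{distinct},$$

span the traceless matrices. They are traceless, so it suffices to show that any $Y$ for which ${\rm tr}(Y\,\cdot)$ annihilates them is scalar. For such a $Y$, the vector $\Omega Y\Omega^{\rm T}(\delta_i-\delta_j)$ is supported on $\{i,j\}$ and has zero sum. Thus every $\delta_i-\delta_j$ is an eigenvector of $\Omega Y\Omega^{\rm T}$. The relation $(\delta_i-\delta_j)+(\delta_j-\delta_m)=\delta_i-\delta_m$ makes all these eigenvalues equal, as required. For $M=2$ the claim is trivial.

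Consequently there are matrices $Z_1,Z_2$ of equal size, empty if $M=2$, such that

$$\Omega^{\rm T}(\Gamma-Z_1^{\rm T}Z_2)\Omega=\frac{\omega}{M-1}I.\tag{12}$$

Each row of $Z_1$ has the form $(\delta_i-\delta_j)^{\rm T}$, and the matching row of $Z_2$ is a multiple of $\delta_m^{\rm T}$ with $m\ne i,j$. In particular, corresponding columns of $Z_1$ and $Z_2$ are orthogonal. None of these matrices depends on $\kappa$.

Take $p=N$ and, for $t=1,\dots,N-1$,

$$\hat\Lambda_0=\begin{bmatrix}Z\\\kappa^{-1/2}Z_1\\0\end{bmatrix},\quad\hat U_0=\begin{bmatrix}\beta Z^\circ\\\kappa^{1/2}Z_2\\0\end{bmatrix},\quad\hat\Lambda_t=\begin{bmatrix}0\\0\\\kappa^{-2}v^{\rm T}\end{bmatrix},\quad\hat U_t=\begin{bmatrix}(\kappa-2)(Z\mathcal L)^\circ\\0\\2(v^{\rm T})^\circ\end{bmatrix}.$$

For large $\kappa$, all input columns have norm at most $\kappa$. For $t\ne0$ we have $\langle\hat u_t^i,\hat\nu_t^i\rangle=2\|\hat\nu^i_t\|>0$. For $t=0$ we have $\langle\hat u_0^i,\hat\nu_0^i\rangle=\beta\|z^i\|$, while $\|\hat\nu_0^i\|\to\|z^i\|>0$. So condition 1) holds for large $\kappa$.

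Since $c=O(1/\kappa)$, a Neumann series solves (10) for the matrices $\hat E_t$. It gives $\hat E_t\mathbf 1=0$ and

$$\hat E_0=-\hat\Lambda_0+O(\kappa^{-2}),\qquad\hat E_t=c\hat\Lambda_0\mathcal L+O(\kappa^{-2})\quad(t\ne0).$$

Hence $\sum_t\hat E_t^{\rm T}\hat U_t\to\Gamma-Z_1^{\rm T}Z_2$. Because $\mathcal L=\Omega(\Omega^{\rm T}\mathcal L\Omega)\Omega^{\rm T}$, the identities in condition 2) hold with

$$\Phi=\Omega^{\rm T}\Big(\sum_t\hat E_t^{\rm T}\hat U_t\Big)\Omega\;\Omega^{\rm T}\mathcal L\Omega .$$

By (12), $\Phi\to\frac{\omega}{M-1}\Omega^{\rm T}\mathcal L\Omega>0$. Lemma 5 applies for large $\kappa$. ∎

## VI. Discussion of the Design Conditions

### A. The Critical Gain

**Theorem 4.** Let $\mathcal G$ be undirected and connected, and let $c^*$ be as in Definition 1. If $N=1$, then $c^*=1/\sigma$. If $N\ge2$, the following hold.

1) For all $\kappa\ge1$,

$$\frac1{10\,\kappa(N-1)\sigma}\le c^*\le\frac7{\kappa(N-1)\sigma}.$$

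Every admissible gain above the upper bound makes some third-order agents diverge.

2) For fixed $\mathcal G$ and $N$, $\ \lim_{\kappa\to\infty}\kappa(N-1)\tau\,c^*=1$.

3) If $\mathcal G$ is regular and bipartite, $N=2$ and $\kappa>1$, then $c$ is safe if and only if $c\le1/((\kappa+1)\sigma)$.

*Proof.* The case $N=1$ is in Theorem 1. The lower bound in 1) follows from (6), because $d\le\sigma$ and $\kappa+4\le5\kappa$.

For the upper bound, let $c$ be admissible with $c\sigma>7/(\kappa(N-1))$. If $\kappa<\sqrt2$, then $c\sigma>3\pi/(2N)$. By (8), case 1) of Theorem 2 applies. If $\kappa\ge\sqrt2$, take $a=\sqrt{\kappa^2-1}\ge\kappa/\sqrt2$. The bounds $\sin x\le x$ and $\cos x\ge1-2x/\pi$ on $[0,\pi/2]$ give

$$\tan\frac\pi{2N}\le\frac\pi{2(N-1)}<c\sigma a ,$$

so case 2) applies.

Parts 2) and 3) combine Theorems 1 and 3, with $\sigma=2d$ in part 3). ∎

The design condition of [1] sees the network only through $\sigma$. The sharp condition for large $\kappa$ sees it through $\tau$, which can be strictly larger.

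### B. Distributed Computation and Scope

Without the terminal constraint, no constraint couples the agents. Under (6) we have $(N-1)c\sigma\le1/2$, so the triangular map in (3) is within $1/2$ of the identity. The Hessian of $\frac12\sum_l\|e_{l|k}\|^2$ then has spectrum in $[1/4,9/4]$. Projected gradient iteration with step $4/5$ contracts by the factor $4/5$, for any $M$ and $N$. Each iteration needs two exchanges between neighbors. Our theorems concern the exact minimizer, to which this iteration converges.

Like the condition $c\le1/\sigma$ of [1], the critical gain is uniform over agent models. The counterexamples depend on $N$ and $c$, and a particular agent may tolerate a larger gain. The examples of Theorem 3 use several inputs and have no fixed dimension. We do not claim that the dependence on $\kappa$ is tight for single-input agents.

## VII. Examples

Both examples use the five-node ring from the semi-stable simulation in [1]. For this graph $d=2$, $\sigma=(5+\sqrt5)/2\approx3.618$ and $\tau=4$. Gains up to about $0.276$ are admissible.

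### A. Example: Lengthening the Horizon

Take the single-input agent of Theorem 2 with $\epsilon=0.02$ and $\cos\psi=-1/4$. Let $|u^i|\le1$ and $c=0.26$. Then

$$h_l=\epsilon^2+(1-\epsilon^2)(1-\epsilon)^l\cos l\psi,$$

so $h_1+h_2<-1.08$ and $1+c\sigma(h_1+h_2)<0$.

With $N=1$, the agents reach consensus from every initial state. With $N=3$ and the same weights, the proof of Theorem 2 shows that they diverge from an open set of initial states. Near consensus the two control laws coincide.

### B. Example: Horizon Nine

Take $N=9$, as in [1]. For $\kappa=1$, condition (6) shows that every $c\le1/148$ is safe. By (8) and Theorem 2, no admissible $c\ge0.121$ is safe. For large $\kappa$, the critical gain is $(1+o(1))/(32\kappa)$.

## VIII. CONCLUSIONS

For semi-stable agents on undirected connected graphs with convex input sets, deleting the terminal constraint can make the inverse optimal RHC strategy of [1] global. At horizon one this requires no change in the gain. At longer horizons, a guarantee for all agent models holds up to a gain of order $1/(\kappa(N-1)\sigma)$, and third-order agents show that this order cannot be improved on any such graph. The exact constant is governed by $\tau$ as $\kappa\to\infty$, and the exact threshold is known for $N=2$ and $\kappa>1$ on regular bipartite graphs. An exact formula for general $\mathcal G$, $N$ and finite $\kappa$ remains open.
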